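# THE MINIMAX EXPONENT FOR WIGNER FUNCTIONS OF ATTENUATED STATES IN QUANTUM HOMODYNE TOMOGRAPHY WITH MANY MODES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider homodyne measurements, with fixed known efficiency $\eta$, on $n$ copies of a state of $m$ modes of light. Our only assumption on the state is that it has already lost a fraction $4\beta\le 1/2$ of its photons. This is a Gaussian smoothness condition on its Wigner function $W$. Estimators built from products of a one-mode kernel need a sample size exponential in $m$.

Let $m\to\infty$ with $\log n=o(m)$. We prove that the normalized function $\pi^mW$ can be estimated consistently over the class, at a point or in supremum norm, if and only if $\lambda=\beta\eta(\log n)^{3/2}/\sqrt m\to\infty$. The minimax mean squared error is then $\exp\{-(\kappa+o(1))\lambda\}$, where the universal constant $\kappa\in(1.38,1.76)$ is given by an extremal problem for potentials in a half-plane. An estimator that does not depend on $\beta$ attains this exponent, and no design of the phases improves it. Heterodyne detection loses at least a factor $\sqrt2$ in the exponent. No Gaussian measurement gains more than a factor $\sqrt2$ over ideal homodyne detection.

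## 1. Introduction

Quantum homodyne tomography (QHT) reconstructs a state of light from noisy one-dimensional projections of its Wigner function. Accounts for physicists and for statisticians are given in [13] and [3]. Butucea, Guţă and Artiles [6] developed the minimax theory for a single mode. They showed that a deconvolution kernel estimator is optimal, or nearly so, for the pointwise risk over classes of very smooth Wigner functions. They also asked whether a designed choice of phases could do better than a uniform one. Other losses and classes were studied in [4, 14].

Present experiments involve many modes, and this raises a question that the one-mode theory cannot answer: how does the difficulty grow with the number $m$ of modes? Multimode reconstruction formulas have long been available [9]. Tomography in trace norm is extremely costly for general states [17]. Polynomial sample sizes suffice for Gaussian states [8, 17] and for lower bounds on certain fidelities [2, 7]. To our knowledge, no nonparametric minimax result for the Wigner function was known when $m$ grows.

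The direct extension of the estimator in [6] multiplies $m$ one-mode kernels. It needs at least $(3-o(1))^m$ observations even with ideal detectors (Proposition 2). We show that this exponential cost can be avoided, and we find the exact asymptotics of the logarithm of the minimax risk.

Suppose that the state is arbitrary, except that a fraction $4\beta\le1/2$ of its photons was lost during preparation. We assume nothing about its energy, rank or entanglement. We measure errors on the scale of $\pi^mW$, which takes values in $[-1,1]$. In the range $(m/\beta^2)^{1/3}\ll\log n\ll m$, the minimax mean squared error is

$$\exp\Big\{-(\kappa+o(1))\,\frac{\beta\eta(\log n)^{3/2}}{\sqrt m}\Big\},\tag{1}$$

both at a point and in supremum norm over $\mathbb R^{2m}$. Below this range no estimator is uniformly consistent. For fixed $\beta$, the critical sample size is therefore exponential in $m^{1/3}$. The lower bound holds for every sequential design of the phases, which answers the question of [6] in this regime, at the level of the exponent.

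The closest earlier work concerns a classical problem, *noisy population recovery*. There one estimates the probability of a binary string of length $d$ from samples whose bits have been flipped at random. Polyanskiy, Suresh and Wu [18] showed that accuracy $\epsilon$ requires $\log n$ of order $(d\log^2(1/\epsilon))^{1/3}$; see also the independent work [10]. Both papers reduce the problem to bounded analytic functions that are small near a boundary point, as in [5]. We take this idea from them, and it is the origin of the power $1/3$. Their upper and lower bounds on $\log n$ differ by unspecified constant factors.

Obtaining (1) takes three further steps. First, the constant depends on what can be estimated throughout a two-dimensional neighborhood of the boundary point, which leads to our extremal problem. Second, photon numbers are unbounded, so we construct kernels whose variance is sharply controlled under every state. Third, an exact Laplace transform for states invariant under interferometers gives a matching bound on the Hellinger distance.

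Section 2 recalls the physical facts that we use. Section 3 describes the estimator and states the results. Section 4 treats the extremal problem. The upper bounds are proved in Section 5 and the lower bounds in Section 6.

## 2. Physical background

We use the normalizations of [6]. Standard facts about Wigner functions and losses can be found in [13].

### 2.1. Wigner functions and photon numbers

A state of $m$ modes is a positive operator $\rho$ of trace one on $\mathbb L_2(\mathbb R)^{\otimes m}$. Its Wigner function $W_\rho$ has argument $z=(z_1,\dots,z_m)$, with $z_j=(q_j,p_j)\in\mathbb R^2$. For the vacuum, $W(z)=\pi^{-m}e^{-\|z\|^2}$.

Let $\mathbf N_j$ be the photon number of mode $j$ and put $\mathbf N=\sum_j\mathbf N_j$. Let $\rho_z$ be the displaced state with Wigner function $W_\rho(z+\cdot)$. Then

$$\pi^mW_\rho(z)=\operatorname{Tr}\big(\rho_z(-1)^{\mathbf N}\big)\in[-1,1].\tag{2}$$

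For one mode and complex $|x|<1$,

$$\operatorname{Tr}(\rho x^{\mathbf N})=(1+\tau)\int W_\rho(z)e^{-\tau\|z\|^2}dz,\qquad \tau=\frac{1-x}{1+x}.\tag{3}$$

### 2.2. Losses

The channel $\mathcal E_t$, $0<t\le1$, keeps each photon with probability $t$. It acts on Fourier transforms of Wigner functions by

$$\widetilde W_{\mathcal E_t\sigma}(y)=\widetilde W_\sigma(\sqrt t\,y)\,e^{-(1-t)\|y\|^2/4}.\tag{4}$$

Thus $\mathcal E_t\mathcal E_{t'}=\mathcal E_{tt'}$, and the range of $\mathcal E_t$ is invariant under displacements. Photon numbers are thinned binomially. Hence, for $|1-s_j|\le1$,

$$\operatorname{Tr}\Big(\mathcal E_t\sigma\prod_j(1-s_j)^{\mathbf N_j}\Big)=\operatorname{Tr}\Big(\sigma\prod_j(1-ts_j)^{\mathbf N_j}\Big).\tag{5}$$

### 2.3. Measurements

Write $[z_j,\phi]=q_j\cos\phi+p_j\sin\phi$. In QHT, the phases $\Phi_1,\dots,\Phi_m$ are independent and uniform on $[0,\pi]$. Given the phases, the law of the ideal result $(X_1,\dots,X_m)$ is the image of $W_\rho$ under $z\mapsto([z_j,\Phi_j])_j$. One records the phases and

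$$Y_j=\sqrt\eta\,X_j+\sqrt{(1-\eta)/2}\;\xi_j,\qquad j=1,\dots,m,\tag{6}$$

where the $\xi_j$ are independent standard Gaussian variables. Equivalently, $Y$ is the ideal result for the state $\mathcal E_\eta\rho$.

To each bounded function $K$ corresponds a bounded one-mode operator $\mathbf M[K]$, linear in $K$, such that

$$\mathbb E_\rho\prod_{j}K\big(Y_j-\sqrt\eta\,[z_j,\Phi_j]\big)=\operatorname{Tr}\big(\rho_z\,\mathbf M[K]^{\otimes m}\big).\tag{7}$$

If $K$ is even, then $\mathbf M[K]$ is diagonal in the photon number basis.

*Heterodyne detection* with efficiency $\eta$ produces a point of $\mathbb R^{2m}$ with density $W_{\mathcal E_{\eta/2}\rho}$.

We call a joint measurement of the $n$ copies *Wigner-positive* if its outcome law is obtained by applying a fixed Markov kernel to $W_\rho^{\otimes n}$, whenever $W_\rho$ is integrable. This covers every protocol made of Gaussian ancillas, Gaussian unitaries, homodyne detectors and feed-forward, with no limit on squeezing [16, 19].

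## 3. Statistical procedure and results

We observe $n$ independent copies of $(Y,\Phi)$ from model (6). Throughout the paper,

$$\eta\in(0,1]\text{ is fixed and known},\quad m\to\infty,\quad n\ge2,\quad\log n=o(m),\quad 0<\beta\le\tfrac18.\tag{8}$$

Both $n$ and $\beta$ may depend on $m$. We put

$$\lambda=\beta\eta(\log n)^{3/2}/\sqrt m,\qquad t=1-4\beta,\qquad u=1-2t\in(-1,0].$$

The letters $c$ and $C$ denote positive constants that do not depend on $m$, $n$, $\beta$ or the state.

*Class of Wigner functions.* We assume that $\rho$ belongs to

$$\mathcal A_m(\beta)=\{\mathcal E_{1-4\beta}\,\sigma:\ \sigma\text{ any state of }m\text{ modes}\}.$$

These classes decrease as $\beta$ grows. By (4), $|\widetilde W_\rho(y)|\le e^{-\beta\|y\|^2}$. For $m=1$ the Wigner functions lie in the class $\mathcal A(\beta,2,1/\pi)$ of [6]. Negative values can occur exactly when $\beta<1/8$, which explains the range in (8). Define

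$$R_{\rm pt}=\inf_{\widehat W}\sup_{\rho\in\mathcal A_m(\beta)}\pi^{2m}\,\mathbb E|\widehat W(z)-W_\rho(z)|^2,\qquad R_\infty=\inf_{\widehat W}\sup_{\rho\in\mathcal A_m(\beta)}\pi^{2m}\,\mathbb E\|\widehat W-W_\rho\|_\infty^2 .$$

By displacement invariance, $R_{\rm pt}$ does not depend on $z$.

*The constant.* Let $\mathbb H=\{\omega\in\mathbb C:\operatorname{Re}\omega>0\}$. For $\omega,\omega'\in\mathbb H$, put

$$H(\omega,\omega')=\frac1{2\operatorname{Re}\omega'}\log\Big|\frac{\omega+\overline{\omega'}}{\omega-\omega'}\Big|.\tag{9}$$

For $\operatorname{Re}\omega'=0$ we use the limiting value $\operatorname{Re}\,(\omega-\omega')^{-1}$. Call a positive measure $\mu$ on $\overline{\mathbb H}$ *admissible* if its potential $H\mu(\omega)=\int H(\omega,\omega')\,d\mu(\omega')$ satisfies $H\mu(\omega)\ge(1-|\omega|^2)/2$ on $\mathbb H$. Set

$$c_*=\inf\{\mu(\overline{\mathbb H}):\mu\text{ admissible}\},\qquad\kappa=4\sqrt2\,c_*.\tag{10}$$

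We show in Section 4 that $1.38<\kappa<1.76$.

*Estimation method.* Let $h=\eta\sqrt{2\log n/m}$ and $\delta=h^{1/4}$. Both tend to zero. With $\Psi(x)=\sum_{j\ge0}(-x)^j/(1/2)_j={}_1F_1(1;\frac12;-x)$, define

$$g_s(y)=\frac{1-(1+\tau)\Psi(\tau y^2)}{s},\qquad\tau=\frac{s}{2\eta-s},\qquad K_{w,s}=1-wg_s.\tag{11}$$

Let $\Theta$ be the set of $\theta=(z,w,s)\in\mathbb R^{2m}\times\mathbb C^2$ with $|w|\le h$, $\operatorname{Re}w\ge\delta|w|$ and $|s-\delta|\le2h$. Put

$$T_\theta=\prod_{j=1}^mK_{w,s}\big(Y_j-\sqrt\eta\,[z_j,\Phi_j]\big),\qquad v=\sup_{|s-\delta|\le2h}\int|g_s(y)|^2\frac{e^{-y^2}}{\sqrt\pi}\,dy.\tag{12}$$

We estimate $\mathbb E_\rho T_\theta$ by a median of means (see [15]). Form $m^3$ blocks of $\lfloor n/m^3\rfloor$ observations, which is possible for large $m$ when $\lambda\to\infty$. Let $\widehat T_\theta$ be the median of the block averages of $T_\theta$, taken separately for the real and imaginary parts. Say that a state $\rho'$ *fits* the data if

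$$|\widehat T_\theta-\mathbb E_{\rho'}T_\theta|\le m^2n^{-1/2}e^{mv|w|^2/2}\qquad\text{for all }\theta\in\Theta.\tag{13}$$

We select the smoothest state that fits. Precisely, let $\beta_i=(1-\delta)^i/8$ for $i\ge0$, and fix a sequence of states $(\sigma_l)$ that is dense in trace norm. Take the smallest $i$, and then the smallest $l$, for which $\mathcal E_{1-4\beta_i}\sigma_l$ fits, and call this state $\widehat\rho$. If there is no such pair, let $\widehat\rho$ be the vacuum. The estimator is $W_{\widehat\rho}$.

### 3.1. Pointwise and uniform estimation

The first proposition bounds the variance of $T_\theta$ and links its mean to the Wigner function. Put

$$s(w)=w+\delta(2-w)(2+uw)/4.\tag{14}$$

For large $m$, $|w|\le h$ implies $|s(w)-\delta|\le2h$.

**Proposition 1.** *Assume (8). Then $v\to1/(2\eta^2)$, and the following hold for large $m$.*

(i) *For every state $\rho$ and every $\theta\in\Theta$, $\ \mathbb E_\rho|T_\theta|^2\le e^{mv|w|^2}$.*

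(ii) *For every $\rho\in\mathcal A_m(\beta)$ and every $z$, there is a holomorphic function $F$ on the disc $\{|1-tw|<1\}$ such that $|F|\le1$ and*

$$F(2)=\pi^mW_\rho(z),\qquad F(w)=\mathbb E_\rho T_{(z,w,s(w))}\quad\text{if }0<|w|\le h,\ \operatorname{Re}w\ge\delta|w|.$$

Our main result is the following.

**Theorem 1.** *Assume (8). If $\lambda\to\infty$, then*

$$\log R_{\rm pt}=-(\kappa+o(1))\lambda\qquad\text{and}\qquad\log R_\infty=-(\kappa+o(1))\lambda .$$

*If $\lambda$ stays bounded, then $\liminf R_{\rm pt}>0$. The lower bounds remain true if each phase may be chosen as a function of all earlier results, including those from other modes of the same copy.*

**Remarks on rates and sample sizes.** Let $\epsilon\to0$ with $\log(1/\epsilon)=o(\beta m)$. By Theorem 1, the smallest sample size $n^*$ giving risk at most $\epsilon^2$ satisfies

$$\log n^*\sim\Big(\frac{4\,m\log^2(1/\epsilon)}{\kappa^2\beta^2\eta^2}\Big)^{1/3}.$$

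Uniform consistency with $e^{o(m)}$ observations is possible if and only if $\beta m\to\infty$. A loss fraction only slightly larger in order than $1/m$ therefore removes the exponential cost.

The error is additive on the scale (2). It is informative at points where the displaced state has appreciable probability of containing $O(1/\beta)$ photons. Elsewhere $\pi^mW_\rho$ is itself small.

For comparison, products of a one-mode kernel remain exponentially costly, whatever the kernel and bandwidth.

**Proposition 2.** *Assume (8), and let $K$ be a real function that may depend on $m$. If the sample average of $\prod_jK(Y_j)$ estimates $\pi^mW_\rho(0)$ with mean squared error tending to zero uniformly over $\mathcal A_m(\beta)$, then $n\ge(1+2/\eta^2-o(1))^m$.*

### 3.2. Adaptive estimation

The definition of $\widehat\rho$ involves only $m$, $n$ and $\eta$. The next theorem contains the upper bound of Theorem 1 and shows that not knowing $\beta$ costs nothing in the exponent.

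**Theorem 2.** *Assume (8) and $\lambda\to\infty$. Then*

$$\sup_{\rho\in\mathcal A_m(\beta)}\pi^{2m}\,\mathbb E\|W_{\widehat\rho}-W_\rho\|_\infty^2\le e^{-(\kappa-o(1))\lambda}.$$

### 3.3. Other measurements

Let $R_{\rm het}$ be the pointwise minimax risk for heterodyne detection with efficiency $\eta$. Let $R_{\rm pos}$ be the pointwise minimax risk when one may also choose any Wigner-positive measurement of the $n$ copies.

**Theorem 3.** *Assume (8). For every $\varepsilon>0$ there is $c>0$ such that, for large $m$,*

$$R_{\rm het}\ge c\,e^{-(\kappa+\varepsilon)\lambda/\sqrt2},\qquad R_{\rm pos}\ge c\,e^{-(\kappa+\varepsilon)\sqrt2\,\lambda/\eta}.$$

Thus squeezing, feed-forward and joint Gaussian operations can reduce $\log n^*$ by at most a factor $2^{1/3}$ compared with ideal QHT. By contrast, (2) shows that ideal photon counting estimates $\pi^mW_\rho(z)$ at a given $z$ with mean squared error at most $1/n$.

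These results concern the logarithm of the risk. We have no closed form for $\kappa$, we do not treat $\log n$ of order $m$ or larger, and we make no claim about the cost of computing $\widehat\rho$.

## 4. The extremal problem

The kernel $H$ is nonnegative, jointly lower semicontinuous, and superharmonic in $\omega$. From $y/(1+y)\le\log(1+y)\le y$ we get

$$\frac{\operatorname{Re}\omega}{|\omega+\overline{\omega'}|^2}\le H(\omega,\omega')\le\frac{\operatorname{Re}\omega}{|\omega-\omega'|^2}.\tag{15}$$

The first lemma says how smallness near the origin propagates to a distant point. The second shows that its constant is the right one.

**Lemma 1.** *Let $L_i,X_i\to\infty$. Let $F_i$ be holomorphic on $\mathbb H$ with $|F_i|\le1$. Suppose that*

$$\limsup_iL_i^{-1}\log|F_i(\omega)|\le(|\omega|^2-1)/2\qquad\text{for each }\omega\in\mathbb H\text{ with }|\omega|<1.$$

*Then $|F_i(X_i)|\le\exp\{-(c_*-o(1))L_i/X_i\}$.*

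**Proof.** Suppose that $-(X_i/L_i)\log|F_i(X_i)|\le c_0<c_*$ along a subsequence. The canonical factorization of bounded analytic functions ([12], Chapter II) gives

$$-L_i^{-1}\log|F_i(\omega)|=a_i\operatorname{Re}\omega+H\mu_i(\omega),$$

with $a_i\ge0$ and $\mu_i$ a positive measure on $\overline{\mathbb H}$. The zeros of $F_i$ give the part of $\mu_i$ in $\mathbb H$. The outer and singular factors give the part on the boundary. Evaluating at $X_i$ and using (15),

$$a_iX_i^2+\int(1+|\omega'|/X_i)^{-2}\,d\mu_i(\omega')\le c_0.$$

Hence $a_i\to0$, and the restriction $\mu_i'$ of $\mu_i$ to $\{|\omega'|\le\sqrt{X_i}\}$ has mass at most $c_0+o(1)$. For $|\omega|<1$ and $|\omega'|>\sqrt{X_i}\ge2$, (15) gives

$$H(\omega,\omega')\le4|\omega'|^{-2}\le16X_i^{-1}(1+|\omega'|/X_i)^{-2}.$$

The rest of $\mu_i$ therefore contributes $o(1)$, and $\liminf H\mu_i'(\omega)\ge(1-|\omega|^2)/2$ in the open half-disc.

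Pass to a further subsequence along which $\mu_i'\to\mu$ vaguely. The mass of $\mu$ is at most $c_0$. Let $\Delta$ be a closed disc with center $\omega_0$ inside the open half-disc, and let $H_\Delta(\omega')$ be the average of $H(\cdot,\omega')$ over $\Delta$. This function is continuous on $\overline{\mathbb H}$, vanishes at infinity, and is at most $H(\omega_0,\omega')$. Fatou's lemma gives

$$H\mu(\omega_0)\ge\int H_\Delta\,d\mu=\lim_i\int H_\Delta\,d\mu_i'\ge\frac1{|\Delta|}\int_\Delta\frac{1-|\omega|^2}2 .$$

Shrinking $\Delta$ shows that $\mu$ is admissible. This contradicts $c_0<c_*$. □

**Lemma 2.** *For every $0<\varepsilon<1$ there are an integer $D\ge1$ and a rational function $f$ with real coefficients such that $|f(\infty)|=1$, $|f|\le1$ on $\{\operatorname{Re}\omega\ge-\varepsilon\}$, and*

$$\begin{aligned}\log|f(\omega)|&\le D(|\omega|^2-1+4\varepsilon)/2&&\text{for }\operatorname{Re}\omega\ge0,\\ \log|f(X)|&\ge-D(c_*+2\varepsilon)/X&&\text{for large real }X.\end{aligned}\tag{16}$$

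**Proof.** Take an admissible $\mu$ of mass less than $c_*+\varepsilon$. Approximate it vaguely by finitely supported measures $\mu_i$ on $\mathbb H$ of mass at most $c_*+\varepsilon$, in which the weight of each atom $\omega'$ is a rational multiple of $2\operatorname{Re}\omega'$.

By lower semicontinuity, $\liminf H\mu_i(\omega_i)\ge H\mu(\omega)$ whenever $\omega_i\to\omega\in\mathbb H$. Compactness then gives an index $i$ such that, on the closed unit half-disc,

$$H\mu_i(\omega+\varepsilon)\ge(1-|\omega+\varepsilon|^2-\varepsilon)/2\ge(1-|\omega|^2-4\varepsilon)/2.$$

The resulting inequality is trivial for $|\omega|>1$. For an integer $D_0$ clearing the denominators, $\exp(-D_0H\mu_i)$ is the modulus of a finite Blaschke product $b$ of $\mathbb H$. Take $f(\omega)=b(\omega+\varepsilon)\overline{b(\bar\omega+\varepsilon)}$ and $D=2D_0$. The second line of (16) follows from $XH(X+\varepsilon,\omega')\to1$. □

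*Numerical bounds.* The value $H(\omega,\omega')$ is the average of $\operatorname{Re}\,(\omega-p)^{-1}$ over $p$ in the segment $[-\overline{\omega'},\omega']$, and it is odd under $\omega\mapsto-\bar\omega$. Expanding in a Fourier series on the circle $|\omega|=r$ gives

$$\int_{-\pi/2}^{\pi/2}H(re^{i\phi},\omega')\cos\phi\,d\phi\le\frac{\pi}{2r}.$$

An admissible measure therefore has mass at least $2r(1-r^2)/\pi$. Taking $r=3^{-1/2}$ gives $c_*>0.245$.

In the other direction, write $\omega=(y^{-1}-y)/2$ with $y=re^{i\phi}$, $r<1$ and $|\phi|<\pi/2$. The semicircle law on $[-i,i]$ with total mass $c_1$ has potential $2c_1r\cos\phi$. Moreover,

$$1-|\omega|^2=\cos^2\phi-\tfrac14(r^{-1}-r)^2\le\big(1-\tfrac14(r^{-1}-r)^2\big)\cos\phi\le1.241\,r\cos\phi .$$

This measure is thus admissible for $c_1=0.311$. Hence $1.38<\kappa<1.76$.

## 5. Proofs of upper bounds

**Proof of Proposition 1.** The asymptotic expansion of ${}_1F_1$ ([1], 13.5.1) and Cauchy's estimate give

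$$|\Psi(x)|\le\frac C{1+|x|},\qquad|\Psi'(x)|\le\frac C{(1+|x|)^2}\qquad\text{for }|\arg x|\le\pi/4.\tag{17}$$

For $|s-\delta|\le\delta/2$ and small $\delta$, the number $\tau$ in (11) lies in this sector and has modulus of order $\delta$. Thus $|g_s(y)|\le C\min(\delta^{-1},1+y^2)$. Since $\Psi(x)=1-2x+O(x^2)$, we have $g_s(y)\to(y^2-\frac12)/\eta$ as $s\to0$. Dominated convergence gives $v\to1/(2\eta^2)$.

Termwise integration shows that $\pi^{-1}\int_0^\pi\Psi(x\cos^2\phi)\,d\phi=e^{-x}$. For a one-mode state with integrable Wigner function, (3) and (5) then yield

$$\mathbb E_\rho\big[(1+\tau)\Psi(\tau Y^2)\big]=\operatorname{Tr}\big(\mathcal E_\eta\rho\,(1-s/\eta)^{\mathbf N}\big)=\operatorname{Tr}\big(\rho\,(1-s)^{\mathbf N}\big).$$

Such states are dense. Hence $\mathbf M[g_s]$ is diagonal, with entries

$$b_k(s)=\frac{1-(1-s)^k}s=\sum_{i<k}(1-s)^i,\qquad k\ge0.\tag{18}$$

(i) The operator $\mathbf M[|K_{w,s}|^2]$ is positive and diagonal. Its entry at $k=0$ is at most $1+v|w|^2$.

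For $k\ge1$ we have $b_k(\delta)\ge1$, and $|b_k'|\le4/\delta^2$ on $\{|s-\delta|\le\delta/2\}$. As $h=\delta^4$, it follows that $\operatorname{Re}(wb_k(s))\ge(\delta-8\delta^2)|w|\ge\delta|w|/2$ on $\Theta$. The $k$th entry is therefore at most

$$1-\delta|w|+C|w|^2/\delta^2\le1-\delta|w|+C\delta^2|w|\le1.$$

So the operator has norm at most $1+v|w|^2$, and (7) gives (i).

(ii) Write $\rho_z=\mathcal E_t\sigma$ and $x=1-tw$. Define the polynomials

$$A_k(w)=1-tw\,b_k(ts(w))=1-(1-x)\sum_{i<k}(1-ts(w))^i .$$

Let $F(w)$ be the expectation of $\prod_jA_{k_j}(w)$, where $(k_1,\dots,k_m)$ has the joint photon number distribution of $\sigma$.

From (14), $1-ts(w)=x-\delta(x-u)(1-ux)/(4t)$. On the circle $|x|=1$ this equals $qx$, where

$$q=1-\delta|x-u|^2/(4t)\in[0,1].$$

There, for $k\ge1$,

$$A_k=\sum_{i=1}^{k-1}(1-q)q^{i-1}x^i+q^{k-1}x^k$$

is a convex combination of numbers of modulus one. Also $A_0=1$. By the maximum principle, $|A_k|\le1$ for $|x|\le1$. Hence $F$ is holomorphic in the disc and $|F|\le1$.

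If $0<|w|\le h$ and $\operatorname{Re}w\ge\delta|w|$, then $w$ lies in the disc. For such $w$, (7), (18) and (5) give $F(w)=\mathbb E_\rho T_{(z,w,s(w))}$. Finally $s(2)=2$, so $A_k(2)=u^k$. By (5) and (2), $F(2)=\operatorname{Tr}(\sigma u^{\mathbf N})=\pi^mW_\rho(z)$. □

**Lemma 3.** *Assume (8) and $n\ge m^3$. For large $m$ and every state $\rho$, with probability at least $1-e^{-m^2}$, the state $\rho$ satisfies (13) with the right-hand side halved.*

**Proof.** On $\Theta$ we have $|K_{w,s}|\le2$. By (17), $K_{w,s}(y)$ is Lipschitz in $(w,s,y)$ with a constant polynomial in $m$. It is also within $C/y^2$ of its limit as $|y|\to\infty$. So there is a list of at most $e^{Cm}$ step functions, bounded by $2$ and with at most $e^{Cm}$ jumps each, that approximates every $K_{w,s}$ uniformly within $8^{-m}$. Replacing $K_{w,s}$ by its approximation turns $T_\theta$ into a function $T_\theta'$ with $|T_\theta'-T_\theta|\le m4^{-m}\le1/n$.

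Fix $n$ observations and one step function. The $n$ values of the $j$th factor of $T'_\theta$ are determined by the position of $z_j\in\mathbb R^2$ relative to at most $ne^{Cm}$ lines. As $n\le e^m$, there are at most $e^{Cm}$ such positions. The vector of the $n$ values of $T_\theta'$ therefore takes at most $e^{Cm^2}$ values as $\theta$ ranges over $\Theta$.

Now regard each block as one observation. Consider the events that the block average of $\operatorname{Re}T'_\theta$ or $\operatorname{Im}T'_\theta$ lies above, or below, an arbitrary threshold. On $m^3$ blocks, this family has shatter coefficient at most $e^{Cm^2}$. By the Vapnik–Chervonenkis inequality ([11], Theorem 12.5), all these events have empirical frequency within $1/4$ of their probability, except with probability

$$8e^{Cm^2}e^{-m^3/512}\le e^{-m^2}.$$

Choose the thresholds at distance $6e^{mv|w|^2/2}\lfloor n/m^3\rfloor^{-1/2}$ on either side of the mean. By Proposition 1(i) and Chebyshev's inequality, each is crossed with probability at most $1/9$. Since $1/9+1/4<1/2$, all the medians lie between their thresholds. Returning to $T_\theta$ costs $O(1/n)$. Thus

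$$|\widehat T_\theta-\mathbb E_\rho T_\theta|\le Cm^{3/2}n^{-1/2}e^{mv|w|^2/2}\qquad\text{for all }\theta\in\Theta.\qquad\square$$

**Proof of Theorem 2.** Since $\lambda\to\infty$, we have $\log n\ge m^{1/3}$ for large $m$. Choose $i$ with $(1-\delta)\beta<\beta_i\le\beta$, so that $\rho\in\mathcal A_m(\beta_i)$.

Work on the event of Lemma 3. As $|T_\theta|\le2^m$, every state close enough to $\rho$ in trace norm fits the data. In particular some $\mathcal E_{1-4\beta_i}\sigma_l$ fits. The classes are nested, so $\rho$ and $\widehat\rho$ both fit and both belong to $\mathcal A_m(\beta_i)$.

Take any sequence, indexed by $m$, of such pairs $(\rho,\widehat\rho)$ and of points $z$. Let $F$ and $\widehat F$ be given by Proposition 1(ii) with $\beta_i$ in place of $\beta$. The change of variable

$$\frac1w=\frac{1-4\beta_i}2+\frac1{h\omega}$$

maps $\omega\in\mathbb H$ onto the disc on which $F$ and $\widehat F$ are defined. The point $w=2$ corresponds to $X=1/(2\beta_ih)\to\infty$.

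We have $|w|\le h|\omega|$ and $|\arg w|\le|\arg\omega|$. For fixed $\omega$ in the open unit half-disc, it follows that $(z,w,s(w))\in\Theta$ for large $m$. Then (13) and $mvh^2\sim\log n$ give

$$\tfrac12|F(w)-\widehat F(w)|\le m^2n^{-1/2}e^{mvh^2|\omega|^2/2}=n^{(|\omega|^2-1)/2+o(1)}.$$

Lemma 1, applied to $(F-\widehat F)/2$ with $L=\log n$, yields

$$\pi^m|W_\rho(z)-W_{\widehat\rho}(z)|\le2\exp\{-(c_*-o(1))\,2\beta_ih\log n\}=2e^{-(\kappa/2-o(1))\lambda}.$$

The sequence was arbitrary, so this bound is uniform in $z$ and in the pair. The complement of the event of Lemma 3 contributes at most $4e^{-m^2}$ to the risk. This is negligible because $\lambda=o(m)$. □

## 6. Proofs of lower bounds

As in [6], we use two diagonal states that share a background containing a mixture of thermal states. As in [18], the perturbation is specified by its generating function and the models are compared in Hellinger distance.

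We treat three cases together. In each case a state has a *density* on $\mathbb R^{2a}$, described in the table. The variable $B$ has the Beta$(m/2,m/2)$ law.

| Case | Density | $a$ | $U$ | $\gamma$ |
|---|---|---|---|---|
| homodyne | density of $Y$ given the phases | $m/2$ | $2\eta B$ | $2\eta$ |
| heterodyne | $W_{\mathcal E_{\eta/2}\rho}$ | $m$ | $\eta$ | $\eta$ |
| Wigner | $W_\rho$, possibly signed | $m$ | $2$ | $2$ |

Fix $0<\varepsilon<1/12$. Constants may now depend on $\varepsilon$. Put

$$M=\frac{\max(\log n,\,m^{1/3})}{1-6\varepsilon},\qquad\tilde h=(\mathbb EU)\sqrt{M/a},\qquad I=[\,a-2\sqrt{aM},\ 4a\,].$$

Then $\log m=o(M)$ and $M=o(m)$. We may assume $\beta\ge1000/m$. Indeed, raising $\beta$ to this value shrinks the class, and at this value $\beta\tilde hM\to0$.

We will construct $\rho_\pm\in\mathcal A_m(\beta)$ whose densities $P_\pm$ do not depend on the phases and satisfy

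$$\pi^m|W_{\rho_+}(0)-W_{\rho_-}(0)|\ge\frac{c}{1+\beta\tilde hM}\,e^{-2(c_*+2\varepsilon)\beta\tilde hM},\tag{19}$$

$$\|P_+^{\otimes n}-P_-^{\otimes n}\|_1\to0.\tag{20}$$

These facts imply the lower bounds, as follows. Under a sequential design, the likelihood is the fixed-design density evaluated at the chosen phases, so it is still $P_\pm^{\otimes n}$. A Wigner-positive measurement applies a Markov kernel, which contracts the $\mathbb L_1$ norm. In every case, the two outcome laws have total variation distance tending to zero. The two-point bound then makes the maximal risk of any estimator at least $(1/4-o(1))$ times the square of (19).

When $\log n\ge m^{1/3}$, the quantity $4c_*\beta\tilde hM(1-6\varepsilon)^{3/2}$ equals $\kappa\lambda$, $\kappa\lambda/\sqrt2$ and $\sqrt2\kappa\lambda/\eta$ in the three cases. Otherwise it is bounded. As $\varepsilon$ is arbitrary, this proves Theorem 3 and the lower bounds of Theorem 1.

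### 6.1. States with a fixed number of photons

Let $\Pi_k$ be the projection onto $\{\mathbf N=k\}$, divided by its rank $\binom{m+k-1}k$. The state $\mathcal E_t\Pi_k$ is a binomial mixture of $\Pi_0,\dots,\Pi_k$. The thermal state with mean photon number $b$ per mode is

$$\vartheta_b=\sum_{k\ge0}\binom{m+k-1}k\frac{b^k}{(1+b)^{m+k}}\,\Pi_k .$$

The density of $\mathcal E_t\vartheta_b=\vartheta_{tb}$ is that of $2a$ independent $N(0,(1+\gamma tb)/2)$ variables. The squared norm $S$ is then distributed as $(1+\gamma tb)\Gamma_a$, where $\Gamma_a$ has the Gamma law with shape $a$ and scale one.

**Lemma 4.** *The density of $\mathcal E_t\Pi_k$ is radial and does not depend on the phases. The corresponding density $p_k$ of $S$ satisfies*

$$\int_0^\infty e^{-\zeta S}p_k(S)\,dS=(1+\zeta)^{-a}\,\mathbb E\Big(1-\frac{tU\zeta}{1+\zeta}\Big)^k,\qquad\operatorname{Re}\zeta>-1.\tag{21}$$

*For large $m$ and all $k\le m/100$, we have $p_k\ge0$ on $I$ and $\int_{I^c}|p_k|\le2e^{-2M}$.*

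**Proof.** Expand the thermal density in powers of $b/(1+b)$. This shows that the density of $\mathcal E_t\Pi_k$ is $e^{-S}$ times a polynomial in $S$, whatever the phases.

Put $y=t\zeta/(1+\zeta)$. The thermal average of the left side of (21) is $(1+\zeta)^{-a}(1+\gamma by)^{-a}$. The thermal average of the right side is $(1+\zeta)^{-a}\,\mathbb E(1+bUy)^{-m}$. These agree for small $b$. In the homodyne case this is Euler's integral

$$\mathbb E(1+xB)^{-m}={}_2F_1(m,m/2;m;-x)=(1+x)^{-m/2},$$

and in the other cases it is immediate. Comparing coefficients proves (21).

Only in the Wigner case can $p_k$ be negative. There

$$W_{\Pi_k}(z)=\pi^{-m}e^{-S}\prod_{i=1}^k(2S/x_i-1),\qquad S=\|z\|^2,$$

where the $x_i$ are the zeros of the Laguerre polynomial $L_k^{(m-1)}$. They are the eigenvalues of a tridiagonal matrix with diagonal entries $m+2i$ and off-diagonal entries $\sqrt{i(i+m-1)}$, $i<k$. For $k\le m/100$, Gershgorin's theorem places them in $[3m/4,5m/4]$.

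Hence $W_{\Pi_k}\ge0$ for $S\ge5m/8$. For smaller $S$, $|W_{\Pi_k}|$ is at most the vacuum Wigner function. Both statements pass to the mixture $\mathcal E_t\Pi_k$. So $p_k\ge0$ on $[5m/8,\infty)\supset I$, and

$$\int_0^{5m/8}|p_k|\le\mathbb P(\Gamma_m\le5m/8)\le e^{-cm}.$$

Now apply Chernoff's bound on the region where $p_k\ge0$, in all three cases. For $\zeta=2\sqrt{M/a}$, the expectation in (21) has modulus at most one. The integral of $|p_k|$ to the left of $I$ is therefore at most

$$e^{\zeta(a-2\sqrt{aM})}\big((1+\zeta)^{-a}+e^{-cm}\big)+e^{-cm}\le e^{-2M}+2e^{-cm+o(m)}.$$

With $\zeta=-1/2$, the integral to the right of $I$ is at most $e^{-2a}(2^a3^k+e^{5m/16})\le2e^{-a}$. Since $M=o(m)$, the lemma follows. □

### 6.2. Construction of $\rho_\pm$

Map the unit disc onto $\mathbb H$ by

$$\omega(x)=\frac{2(1-x)}{t\tilde h(1+x)}.$$

Then $\omega(u)=1/(2\beta\tilde h)\to\infty$.

**Lemma 5.** *For large $m$ there is a real polynomial $G(x)=\sum_k\nu_kx^k$ of degree at most $m/100$, with $G(1)=0$, such that*

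$$\sum_k|\nu_k|\le C(1+\beta\tilde hM),\tag{22}$$

$$|G(u)|\ge c\,e^{-2(c_*+2\varepsilon)\beta\tilde hM},\tag{23}$$

$$|G(x)|\le\min\big\{1,\ e^{M(|\omega(x)|^2-1+4\varepsilon)/2}\big\}+e^{-M}\qquad\text{for }|x|\le1.\tag{24}$$

**Proof.** Take $f$ and $D$ from Lemma 2. Put $J=\lceil M/D\rceil$ and $l=\lceil1/\beta\rceil$, and define

$$Q(x)=\frac1{2l}\sum_{i<l}x^{2i},\qquad E(x)=(1-x)Q(x)=\frac1{2l}\sum_{i<2l}(-x)^i,\qquad G_0(x)=E(x)^2f(\omega(x))^J .$$

The function $G_0$ has real Taylor coefficients and vanishes at $1$. We have $|E|\le1$ on the disc. Also $E(u)=(1-(1-8\beta)^{2l})/(16\beta l)\ge1/20$. By (16), $G_0$ satisfies (23), and it satisfies (24) without the last term.

We next check (22) for $G_0$. On the unit circle, $|f'(\omega)|\le C/|\omega|^2$ and $|\omega'/\omega^2|=t\tilde h/|1-x|^2$. Therefore

$$|G_0'|\le2|E'|+CJ\tilde h\,|Q|^2 .$$

In $\mathbb L_2$ of the circle, $\|E\|_2$ and $\|Q\|_2$ are at most $\sqrt\beta$, and $\|E'\|_2\le2l\|E\|_2$. Also $|Q|\le1/2$. By the Cauchy–Schwarz inequality, the absolute sum of the coefficients of $G_0$ is at most

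$$\Big(\sum_{k\ge0}\frac1{1+\beta^2k^2}\Big)^{1/2}\big(\|G_0\|_2^2+\beta^2\|G_0'\|_2^2\big)^{1/2}\le C(1+\beta\tilde hM).$$

It remains to truncate. Choose $r_0$ such that $|f|\le2$ for $|\omega|\ge r_0$. The inverse of $\omega(x)$ satisfies

$$|x|^2-1=-\frac{8t\tilde h\operatorname{Re}\omega}{|2+t\tilde h\omega|^2}.$$

For large $m$, it thus sends $\{|\omega|\le r_0,\ \operatorname{Re}\omega<-\varepsilon\}$ outside the disc $|x|\le1+\varepsilon\tilde h/4$. On this disc $f(\omega(x))^J$ is holomorphic and bounded by $2^J$. By Cauchy's estimate, its coefficients of index above $m/200$ have absolute sum at most

$$C\tilde h^{-1}2^Je^{-cm\tilde h}\le e^{-2M},$$

because $m\tilde h$ is of order $\sqrt{mM}\gg M$.

The polynomial $E^2$ has degree at most $4l\le m/200$, and its coefficients have absolute sum one. So the coefficients of $G_0$ of index above $m/100$ also have absolute sum at most $e^{-2M}$. Delete them and add their sum to the constant coefficient. The resulting polynomial $G$ satisfies $G(1)=0$ and $|G-G_0|\le2e^{-2M}$ on the disc. Since $\beta\tilde hM=o(M)$, the bounds (22)–(24) follow. □

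Let $Z=\max(1,\sum_k|\nu_k|)$. Let $\bar\vartheta$ be the average of $\vartheta_b$ over $b$ uniform on $[0,8/\eta]$. Define

$$\sigma_\pm=\frac13\bar\vartheta+\Big(\frac23-\frac1{3Z}\sum_k|\nu_k|\Big)\Pi_0+\frac1{3Z}\sum_k(|\nu_k|\pm\nu_k)\Pi_k,\qquad\rho_\pm=\mathcal E_t\sigma_\pm .$$

Both $\sigma_\pm$ are positive, and they have trace one because $G(1)=0$. Hence $\rho_\pm\in\mathcal A_m(\beta)$. The coefficient of the second term is at least $1/3$.

### 6.3. Proofs of (19) and (20)

**Proof of (19).** By (2) and (5), $\pi^m(W_{\rho_+}(0)-W_{\rho_-}(0))=2G(u)/(3Z)$. Now apply (22) and (23). □

**Proof of (20).** The densities are radial, so it suffices to compare the densities $p_\pm$ of $S$. Their difference is $2d/(3Z)$, where $d=\sum_k\nu_kp_k$. By (21), the Laplace transform of $d$ is $(1+\zeta)^{-a}\,\mathbb EG(x)$, with $x=1-tU\zeta/(1+\zeta)$.

Let $\operatorname{Re}\zeta\ge0$. For this value of $x$,

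$$\frac1{\tilde h\,\omega(x)}=\frac1{U\zeta}+\Big(\frac1U-\frac t2\Big).$$

The bracket is nonnegative because $U\le2$. Hence $|x|\le1$ and $|\omega(x)|\le U|\zeta|/\tilde h$.

We have $U^2\le(1+\varepsilon)(\mathbb EU)^2$ except with probability $e^{-cm}\le e^{-M}$. In the homodyne case this follows by writing $B=\Gamma/(\Gamma+\Gamma')$ with independent Gamma variables of shape $m/2$. On that event, $M|\omega(x)|^2\le(1+\varepsilon)a|\zeta|^2$. Thus (24) gives

$$|\mathbb EG(x)|\le4\exp\Big\{\tfrac12\big(\min(a|\zeta|^2,M)-M+5\varepsilon M\big)\Big\}.$$

We invert the transform along the line $\zeta=\alpha+iy$, where $0\le\alpha\le\sqrt{M/a}$. Since $M=o(a)$, we have, uniformly in $\alpha$ and $y$,

$$|1+\zeta|^{-a}\le\frac1{1+y^2}\exp\Big\{-a\alpha+\frac{a\alpha^2}2-\frac12\min(ay^2,M)+o(M)\Big\}.$$

To see this, expand the logarithm of $|1+\zeta|^{-(a-2)}$ when $y^2\le M/a$, and use monotonicity in $y^2$ otherwise. Also $\min(a|\zeta|^2,M)\le a\alpha^2+\min(ay^2,M)$. The inversion formula therefore yields

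$$|d(S)|\le\exp\big\{\alpha(S-a)+a\alpha^2-(1-5\varepsilon)M/2+o(M)\big\}.$$

For $S\in I$, choose $\alpha=(a-S)_+/(2a)$. We obtain

$$d(S)^2\le\exp\Big\{-(1-5\varepsilon)M-\frac{(a-S)_+^2}{2a}+o(M)\Big\}.\tag{25}$$

We next bound $p_\pm$ from below on $I$. By Lemma 4, all their components are nonnegative there. For $S\in I$ with $S\le a$, Stirling's formula shows that the vacuum density is

$$\frac{S^{a-1}e^{-S}}{\Gamma(a)}=\exp\Big\{-\frac{(a-S)^2}{2a}+o(M)\Big\}.$$

Under $\mathcal E_t\bar\vartheta$, the variable $S$ is $\Gamma_a$ times an independent uniform variable. The range of that variable contains $[1,5]$ and has length at most $16/\eta$. On $[a,4a]$, the density of $S$ is thus at least

$$\frac{\eta}{16a}\,\mathbb P(4a/5\le\Gamma_a\le a)\ge\frac ca.$$

Consequently $p_\pm(S)\ge\exp\{-(a-S)_+^2/(2a)-o(M)\}$ on $I$. Together with (25), this gives

$$\int_I(\sqrt{p_+}-\sqrt{p_-})^2\le\int_I\frac{d^2}{p_++p_-}\le e^{-(1-5\varepsilon)M+o(M)}=o(1/n).$$

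Finally, define $\tilde p_\pm$ by replacing $p_k$ with $p_k\mathbf 1_I$ in the contribution of the last sum in $\sigma_\pm$. These functions are nonnegative. They equal $p_\pm$ on $I$ and coincide with each other outside $I$. By Lemma 4,

$$\|\tilde p_\pm-p_\pm\|_1\le2e^{-2M}=o(1/n),$$

so telescoping gives $\|\tilde p_\pm^{\otimes n}-p_\pm^{\otimes n}\|_1\to0$.

The two masses $\int\tilde p_\pm$ and the affinity $\int\sqrt{\tilde p_+\tilde p_-}$ all equal $1+o(1/n)$. The Hellinger distance between $\tilde p_+^{\otimes n}$ and $\tilde p_-^{\otimes n}$ therefore tends to zero, and so does their $\mathbb L_1$ distance. This proves (20). □

### 6.4. Product kernels

**Proof of Proposition 2.** Let $e_0$ and $e_1$ be the means of $K(Y_1)$ when the first mode contains zero and one photon, respectively. The likelihood ratio of these two laws is $1+\eta(2y^2-1)$, and its variance under the vacuum is $2\eta^2$. By the Cauchy–Schwarz inequality,

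$$\mathbb E_0K^2\ge e_0^2+\frac{(e_1-e_0)^2}{2\eta^2}.$$

The class contains the vacuum. It also contains the image under $\mathcal E_t$ of the state with a single photon in the first mode. The bias must tend to zero at both states, which forces $e_0^m\to1$ and $e_0^{m-1}e_1\to-1$. Hence $\mathbb E_0K^2\ge e_0^2(1+2/\eta^2-o(1))$.

The variance of the estimator under the vacuum is $\{(\mathbb E_0K^2)^m-e_0^{2m}\}/n$. It can tend to zero only if $n\ge(1+2/\eta^2-o(1))^m$. □

## References

[1] Abramowitz, M. and Stegun, I. A. (1964). *Handbook of Mathematical Functions*. National Bureau of Standards, Washington.

[2] Aolita, L., Gogolin, C., Kliesch, M. and Eisert, J. (2015). Reliable quantum certification of photonic state preparations. *Nature Commun.* **6** 8498.

[3] Artiles, L., Gill, R. and Guţă, M. (2005). An invitation to quantum tomography. *J. R. Stat. Soc. Ser. B* **67** 109–134.

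[4] Aubry, J.-M., Butucea, C. and Meziani, K. (2009). State estimation in quantum homodyne tomography with noisy data. *Inverse Problems* **25** 015003.

[5] Borwein, P. and Erdélyi, T. (1997). Littlewood-type problems on subarcs of the unit circle. *Indiana Univ. Math. J.* **46** 1323–1346.

[6] Butucea, C., Guţă, M. and Artiles, L. (2007). Minimax and adaptive estimation of the Wigner function in quantum homodyne tomography with noisy data. *Ann. Statist.* **35** 465–494.

[7] Chabaud, U., Grosshans, F., Kashefi, E. and Markham, D. (2021). Efficient verification of Boson Sampling. *Quantum* **5** 578.

[8] Chen, S., Mele, F. A., Fanizza, M., Li, A., Mann, Z., Huang, H.-Y., Chen, Y. and Preskill, J. (2026). What resources are needed for optimal learning of bosonic Gaussian states? arXiv:2603.18136.

[9] D'Ariano, G. M., Sacchi, M. F. and Kumar, P. (1999). Universal homodyne tomography with a single local oscillator. arXiv:quant-ph/9910085.

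[10] De, A., O'Donnell, R. and Servedio, R. (2017). Sharp bounds for population recovery. arXiv:1703.01474.

[11] Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer, New York.

[12] Garnett, J. B. (1981). *Bounded Analytic Functions*. Academic Press, New York.

[13] Leonhardt, U. (1997). *Measuring the Quantum State of Light*. Cambridge Univ. Press.

[14] Lounici, K., Meziani, K. and Peyré, G. (2018). Adaptive sup-norm estimation of the Wigner function in noisy quantum homodyne tomography. *Ann. Statist.* **46** 1318–1351.

[15] Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: A survey. *Found. Comput. Math.* **19** 1145–1190.

[16] Mari, A. and Eisert, J. (2012). Positive Wigner functions render classical simulation of quantum computation efficient. *Phys. Rev. Lett.* **109** 230503.

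[17] Mele, F. A., Mele, A. A., Bittel, L., Eisert, J., Giovannetti, V., Lami, L., Leone, L. and Oliviero, S. F. E. (2024). Learning quantum states of continuous variable systems. arXiv:2405.01431.

[18] Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. arXiv:1702.05574.

[19] Veitch, V., Wiebe, N., Ferrie, C. and Emerson, J. (2013). Efficient simulation scheme for a class of quantum optics experiments with non-negative Wigner representation. *New J. Phys.* **15** 013037.
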